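# Sparsity lower bounds for preconditioners of the finite neuron method in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, Park, Xu, and Xu precondition the linear layer of a shallow ReLU network optimally by a sparse change of basis from neurons to hat functions. We prove lower bounds on the sparsity of any analogue in higher dimensions. Let $K$ be the mass or stiffness matrix of $n$ quasi-uniformly distributed neurons. Let $P=F^{\mathrm T}F$ be a preconditioner with $\kappa(PK)=O(1)$, where $F$ may have any number of rows. On every smooth bounded domain in dimension $d\ge3$, even with constant coefficients, $F$ has at least of order $n^{3/2-1/d}$ nonzero entries, and $P$ has at least of order $n^{2-2/d}$. On polytopes in dimension $d\geq2$, $F$ has at least of order $n\log n$. For $d\ge2$ and a diffusion coefficient of sufficiently high contrast, chosen depending on the neurons, both matrices need order $n^2$ nonzero entries, which is sharp. These bounds concern sparsity and do not exclude fast transforms.

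## 1. Introduction

The finite neuron method [17] approximates solutions of partial differential equations by shallow neural networks. Once the nonlinear layer is fixed, the linear layer is determined by a symmetric positive definite (SPD) system. Its matrix $K$ is severely ill-conditioned, as was shown on an interval in [8]. The dependence of its spectrum on the neurons has since been studied on spheres [12] and on bounded domains [13].

In one dimension this difficulty can be removed. The neuron-wise parallel subspace correction method of Park, Xu, and Xu [15] uses a preconditioner $B^{\mathrm T}K_\phi^{-1}B$, up to a correction of rank two. Here the sparse matrix $B$ turns neurons into hat functions, and $K_\phi$ is tridiagonal. The resulting condition number is independent of the neurons and of the diffusion coefficient. A related fast solver appears in [3].

The extension to higher dimensions is posed as a problem in [15], and the recent study [14] reports that optimal preconditioners are known only in one dimension. Finite element hat functions are not shallow ReLU networks when $d\ge2$ [6]. This leaves open whether some other stable basis or frame can be assembled from few neurons per function. Conditioning can also be improved by changing the architecture [4], whereas we keep the network as it is. We know of no earlier superlinear lower bound on the number of nonzero entries in a preconditioner for these matrices.

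The purpose of this paper is to prove such bounds. We measure a preconditioner $P$ by the least number of nonzero entries in a factor $F$ with $P=F^{\mathrm T}F$. The factor may be rectangular and may contain dense rows, so coarse spaces and multilevel frames are allowed. If the neurons span the finite element space on an interval, the preconditioner of [15] has a factor with $O(n\log n)$ entries for every coefficient. Its variant for the mass matrix has one with $O(n)$ entries.

Our first result, Theorem 3.6, treats the mass matrix and the stiffness matrix with a fixed coefficient. It applies to every family of neurons whose hyperplanes are separated at the scale $n^{-1/d}$ and fill a suitable open set at that scale. With $\kappa=\kappa(PK)$, every factor has at least $c\kappa^{-3}n^{3/2-1/d}$ nonzero entries on a smooth domain with $d\ge3$. On a polytope with $d\ge2$, it has at least $c\kappa^{-3}n\log n$. The obstruction lies at the boundary. A network can be large just outside the domain and small inside it. A preconditioner has to distinguish the two sides, and sparse combinations of neurons do this poorly along a curved surface. The effect is analogous to the slow decay of the kernel of the ball multiplier [7].

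Our second result, Theorem 4.3, concerns robustness in the coefficient. For $d\ge2$ and every large separated family of neurons whose hyperplanes meet the domain, we construct a two-valued coefficient that forces $cn^2$ nonzero entries. Its contrast depends on the neurons and on the prescribed bound for $\kappa$. In this setting, a dense Cholesky factor of $K^{-1}$ has optimal size up to a constant.

In section 2 we state the model problem and define the size of a preconditioner. Fixed coefficients are treated in section 3 and high-contrast coefficients in section 4. Section 5 discusses limitations. Two auxiliary estimates are proved in Appendix A.

## 2. Finite neuron method

In this section we fix the notation and describe the preconditioners to which our bounds apply.

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open, and connected. We assume $\Omega\subset B(0,1)$, since a dilation affects only constants. For $\theta=(\omega,b)\in\Theta=\mathbb S^{d-1}\times\mathbb R$, put
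$$
\ell_\theta(x)=\omega\cdot x+b,\qquad H_\theta=\{\ell_\theta=0\},\qquad \psi_\theta=\sigma(\ell_\theta),\qquad \sigma(t)=\max\{t,0\}.
$$
The normalization $|\omega|=1$ is harmless because diagonal scaling preserves sparsity patterns. The *depth* of a neuron is
$$
\varrho(\theta)=\max_{x\in H_\theta}\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\in[0,1].
$$

Given $\theta_1,\dots,\theta_n$, we abbreviate these objects by $\ell_j,H_j,\psi_j,\varrho_j$. We assume that the $\psi_j$ are linearly independent on $\Omega$, and write $u_\xi=\sum_j\xi_j\psi_j$ for $\xi\in\mathbb R^n$. The matrix of the linear layer is $K_{ij}=a(\psi_j,\psi_i)$, where, as in [15],
$$
a(u,v)=\int_\Omega uv\,dx\quad(r=0),\qquad\text{or}\qquad a(u,v)=\int_\Omega(\alpha\nabla u\cdot\nabla v+uv)\,dx\quad(r=1).
\tag{2.1}
$$
The coefficient $\alpha$ is bounded above and below by positive constants, so $a(u,u)$ is equivalent to $\|u\|_{H^r(\Omega)}^2$.

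Set $h=n^{-1/d}$ and $q_{ij}=\min\{|\theta_i-\theta_j|,|\theta_i+\theta_j|\}$. Throughout, we assume the separation condition
$$
q_{ij}\ge\gamma h\quad\text{whenever } i\ne j\text{ and } H_i,H_j\text{ meet }\Omega,
\tag{2.2}
$$
with a fixed $\gamma>0$. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\simeq$ never depend on $n$, the neurons, or the preconditioner.

We use two elementary facts. First, by comparing volumes in $\Theta$,
$$
\#\{i:\ H_i\cap\Omega\neq\emptyset,\ q_{ij}\le\lambda h\}\lesssim\lambda^d,\qquad\lambda\ge1.
\tag{2.3}
$$
Second, let $\vartheta_{ij}=|\omega_j-(\omega_i\cdot\omega_j)\omega_i|$ be the sine of the angle between $H_i$ and $H_j$. Then
$$
q_{ij}\lesssim\vartheta_{ij}+|\ell_i(x)|+|\ell_j(x)|,\qquad x\in\Omega.
\tag{2.4}
$$
Indeed, after a change of sign we have $\omega_i\cdot\omega_j\ge0$. Then $|\omega_i-\omega_j|\le\sqrt2\,\vartheta_{ij}$, and $b_i-b_j=\ell_i(x)-\ell_j(x)-(\omega_i-\omega_j)\cdot x$.

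### 2.2. Sparse preconditioners for the linear layer

Let $\operatorname{nnz}$ denote the number of nonzero entries. The *factor size* of a positive semidefinite matrix $P$ is
$$
\operatorname{fs}(P)=\min\{\operatorname{nnz}(F):\ P=F^{\mathrm T}F,\ F\in\mathbb R^{m\times n},\ m\ge1\}.
$$
It is subadditive, and $\operatorname{fs}(P)\ge n$ if $P$ is SPD. Each row of $F$ defines a network $\phi_l=\sum_jF_{lj}\psi_j$, and $P$ is a parallel subspace correction [16] with the subspaces $\operatorname{span}\{\phi_l\}$. The condition number $\kappa(PK)=\lambda_{\max}(PK)/\lambda_{\min}(PK)$ is the ratio of the frame bounds of $\{\phi_l\}$ in the energy norm.

Banded solves can be absorbed into the factor by nested dissection [5]; see also [10].

**Proposition 2.1.** *Let $B\in\mathbb R^{m\times n}$, and let $K_\phi\in\mathbb R^{m\times m}$ be SPD with $(K_\phi)_{ij}=0$ for $|i-j|>k$, where $k\ge1$. Then*
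$$
\operatorname{fs}(B^{\mathrm T}K_\phi^{-1}B)\le k(1+\log_2m)\operatorname{nnz}(B).
$$

*Proof.* If $Y$ is positive semidefinite of rank at most $k$, then $\operatorname{fs}(B^{\mathrm T}YB)\le k\operatorname{nnz}(B)$. This settles the case $m\le k$. Otherwise, deleting $k$ consecutive middle indices leaves two uncoupled blocks $K_1,K_2$ of order at most $m/2$. The block inversion formula gives
$$
K_\phi^{-1}=(K_1^{-1}\oplus0\oplus K_2^{-1})+Y
$$
with $Y$ as above. The two blocks involve disjoint rows of $B$, so the claim follows by induction. ∎

Suppose for comparison that $d=1$ and that the neurons, two of which are affine, span the linear finite element space. Each hat function is then a combination of at most five neurons. The preconditioner of [15] equals $K^{-1}=B^{\mathrm T}K_\phi^{-1}B$ with $k=1$, and hence $\operatorname{fs}(K^{-1})=O(n\log n)$ for every $\alpha$. For the mass matrix, $K_\phi$ may be replaced by its diagonal [15], which gives factor size $O(n)$.

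## 3. Lower bounds for a fixed coefficient

In this section we show that the boundary of $\Omega$ forces a superlinear factor size.

Let $x_0\in\partial\Omega$. Suppose that, in Cartesian coordinates centered at $x_0$, the domain is locally $\{x_d>G(x')\}$, where $G\in C^\infty$, $G(0)=0$, and $\nabla G(0)=0$. We call $x_0$ *curved* if the Hessian of $G$ at $0$ is positive definite, and *flat* if $G=0$. Every bounded $C^\infty$ domain has a curved point, for instance a boundary point farthest from the origin. Every polytope has a flat point.

Fix a curved or flat point $x_0$. Fix $\theta^*=(\omega^*,b^*)$ whose hyperplane passes through $x_0$ and is not tangent to $\partial\Omega$ there, and fix an open neighborhood $U\subset\Theta$ of $\theta^*$. We assume that
$$
\text{every }\theta\in U\text{ lies within distance }h/\gamma\text{ of some }\theta_j.
\tag{3.1}
$$
Conditions (2.2) and (3.1) hold, for example, for the antipodally quasi-uniform families of [12], restricted to hyperplanes that meet $\Omega$. Constants in this section may depend on $\Omega,\gamma,x_0,\theta^*,U$, and the bounds on $\alpha$.

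We begin with a duality lemma. Related comparisons of $\ell^1$ and $\ell^2$ norms appear in [1], and duality for sparse factors appears in [2].

**Lemma 3.1.** *Let $P$ be SPD, let $D=\operatorname{diag}(D_j)$ with $D_j\geq0$, and let $T$ be symmetric with $|T_{ij}|\le tD_iD_j$ for some $t>0$. Then, with $\|\cdot\|$ denoting the spectral norm,*
$$
\operatorname{tr}(PT)\le t\,\|DPD\|\,\min\left\{\operatorname{fs}(P),\sqrt{n\operatorname{nnz}(P)}\right\}.
$$

*Proof.* Put $\tilde P=DPD$, so that $\operatorname{tr}(PT)\le t\sum_{i,j}|\tilde P_{ij}|$. Let $P=F^{\mathrm T}F$, and let $g_l$ be the rows of $FD$. Since $g_l^{\mathrm T}g_l\le\tilde P$, we have $\|g_l\|_2^2\le\|\tilde P\|$. Hence
$$
\sum_{i,j}|\tilde P_{ij}|\le\sum_l\|g_l\|_1^2\le\sum_l\operatorname{nnz}(g_l)\|g_l\|_2^2\le\operatorname{nnz}(F)\|\tilde P\|.
$$
The Cauchy–Schwarz inequality also gives $\sum_{i,j}|\tilde P_{ij}|\le\sqrt{\operatorname{nnz}(P)}\,\|\tilde P\|_{\mathrm F}\le\sqrt{n\operatorname{nnz}(P)}\,\|\tilde P\|$. ∎

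The plan is as follows. To each point $x$ near $x_0$ we attach a vector $f_x$ that measures the oscillation of a network near $x$. The quantity $f_x^{\mathrm T}K^{-1}f_x$ is much larger outside $\Omega$ than inside. We take $T=\int w(x)f_xf_x^{\mathrm T}dx$, with a weight $w$ that is nonnegative outside $\Omega$, so that $\operatorname{tr}(PT)$ is large. Inside $\Omega$ we are free to choose $w$ so that cancellation makes all entries of $T$ small.

### 3.1. Local test functionals

Fix a nonzero radial function $\varphi\ge0$ in $C_c^\infty(B(0,1))$, and put
$$
\eta_0(s)=\int_{\mathbb R^{d-1}}\varphi(s,z)\,dz,\qquad M=d+4,\qquad\eta=\eta_0^{(2M)}.
$$
The function $\eta$ is even, nonzero, and supported in $[-1,1]$. For a homogeneous polynomial $Q$ of degree $2M+2$, define
$$
L^Q_{x,\delta}(u)=\delta^{-1}\int u(x+\delta z)\,(Q(\nabla)\varphi)(z)\,dz.
$$
The integral of $Q(\nabla)\varphi$ over $\{\omega\cdot z=s\}$ equals $Q(\omega)\eta''(s)$. Integrating by parts twice, we obtain
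$$
L^Q_{x,\delta}(\psi_\theta)=Q(\omega)\,\eta(\ell_\theta(x)/\delta).
\tag{3.2}
$$
The functional annihilates constants. By the Cauchy–Schwarz and Poincaré inequalities, for $Q$ in a bounded set,
$$
|L^Q_{x,\delta}(u)|^2\lesssim\delta^{2r-2-d}\|u\|^2_{H^r(B(x,\delta))}.
\tag{3.3}
$$

We need two auxiliary estimates, both proved in Appendix A. The first is a lower eigenvalue bound of the type studied in [12, 13], with weights that allow hyperplanes to graze the boundary. The second is a localized version of the approximation theorem of [11].

**Lemma 3.2.** *Let $D_j=\varrho_j^{(d+6)/2}$. Then $|D\xi|^2\lesssim h^{2r-3}\xi^{\mathrm T}K\xi$ for all $\xi$. Equivalently, $\|DK^{-1}D\|\lesssim h^{2r-3}$.*

**Lemma 3.3.** *There is a compact neighborhood $U_0\subset U$ of $\theta^*$ such that the following holds for small $h$. If $\mu\in L^2(\Theta)$ is supported in $U_0$ and $v=\int\mu(\theta)\psi_\theta\,d\theta$, then there is $\xi$, supported on neurons of depth at least $c$, with*
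$$
\|v-u_\xi\|_{H^r(B(0,2))}^2\lesssim h^{d+3-2r}\|\mu\|_{L^2}^2.
$$

### 3.2. The inverse matrix on the two sides of the boundary

We first choose a smooth defining function $\Phi$ on $\mathbb R^d$. In the flat case, let $\Phi=-x_d$ in the local coordinates. In the curved case, the function $e^{G(x')-x_d}-1$ has a positive definite Hessian at $x_0$. We join it to its quadratic Taylor polynomial by a cutoff on a sufficiently small ball. The resulting function $\Phi$ satisfies
$$
cI\le\nabla^2\Phi\le CI\quad\text{on }\mathbb R^d.
\tag{3.4}
$$

Let $\tau(x,\omega)$ be the length of the projection of $\nabla\Phi(x)$ onto $\omega^\perp$. By assumption, $\tau(x_0,\omega^*)>0$. We can therefore choose a small $R\leq 1/2$ and a nonzero smooth function $\beta\ge0$ on $\mathbb S^{d-1}$, supported near $\omega^*$, with the following properties.

- On $B(x_0,2R)$, the domain is $\{\Phi<0\}$, we have $|\nabla\Phi|\simeq1$, and $\operatorname{dist}(x,\partial\Omega)\simeq|\Phi(x)|$.
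- For $x\in N_0:=B(x_0,R)$ and $\omega\in\operatorname{supp}\beta$, we have $\tau(x,\omega)\gtrsim1$, and $(\omega,b)\in U_0$ whenever $|\omega\cdot x+b|\le R$.

Let $A\ge2$ be a parameter, on which no implicit constant will depend. Put
$$
\delta=Ah,\qquad\Delta=C_1A\delta,\qquad J=\{j:\varrho_j\ge A\delta/2\}.
$$
Here $C_1\geq1$ is fixed so that $x\in N_0$ and $|\Phi(x)|\ge\Delta$ imply $\operatorname{dist}(x,\partial\Omega)\ge A\delta$. For $x\in N_0$, let
$$
Q_x(\zeta)=|\zeta|^2\left(|\nabla\Phi(x)|^2|\zeta|^2-(\nabla\Phi(x)\cdot\zeta)^2\right)^M,\qquad L_x=L^{Q_x}_{x,\delta}.
$$
For unit vectors we have $Q_x(\omega)=\tau(x,\omega)^{2M}$, so this choice suppresses neurons that are almost tangent to the boundary. Writing $\tau_j(x)=\tau(x,\omega_j)$, we define $f_x\in\mathbb R^n$ by
$$
(f_x)_j=L_x(\psi_j)=\tau_j(x)^{2M}\eta(\ell_j(x)/\delta)\quad(j\in J),\qquad(f_x)_j=0\quad(j\notin J).
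$$

**Lemma 3.4.** *There are constants $A_0,\Delta_0>0$ such that, for $A\ge A_0$, $\Delta\le\Delta_0$, and $x\in N_0$,*
$$
\begin{aligned}
f_x^{\mathrm T}K^{-1}f_x&\lesssim\delta^{2r-2-d}&&\text{if }\Phi(x)\le-\Delta,\\
f_x^{\mathrm T}K^{-1}f_x&\gtrsim A^d\delta^{2r-2-d}&&\text{if }\Phi(x)\ge\Delta.
\end{aligned}
$$

*Proof.* We use the identity $f^{\mathrm T}K^{-1}f=\max_{\xi\ne0}(f\cdot\xi)^2/\xi^{\mathrm T}K\xi$.

Let $\Phi(x)\le-\Delta$. Then $B(x,A\delta)\subset\Omega$, so every $j$ with $|\ell_j(x)|\le\delta$ belongs to $J$. Hence $f_x\cdot\xi=L_x(u_\xi)$ for all $\xi$, and (3.3) gives the first bound.

Let $\Phi(x)\ge\Delta$, so that $\operatorname{dist}(x,\Omega)\ge A\delta$. Put
$$
V(z)=\int_{\mathbb S^{d-1}}\beta(\omega)\eta(\omega\cdot z)\,d\omega,\qquad v(y)=V\big((y-x)/\delta\big).
$$
For a unit vector $e$ and $\lambda\ge2$, slicing the sphere gives $V(\lambda e)=\int_{-1/2}^{1/2}\eta(\lambda s)\beta_e(s)\,ds$. The function $\beta_e$ is smooth on $[-1/2,1/2]$, uniformly in $e$. Integrating by parts $2M$ times, we get $|V(z)|\lesssim|z|^{-2M}\leq|z|^{-d}$ for $|z|\ge2$. The same argument applies to $\nabla V$. Therefore
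$$
\|v\|^2_{H^r(\Omega)}\lesssim\delta^{d-2r}A^{-d}.
\tag{3.5}
$$

Since $\eta(t)=\int\sigma(t-s)\eta''(s)\,ds$ and $\eta$ is even, we have $v=\int\mu(\theta)\psi_\theta\,d\theta$ with
$$
\mu(\theta)=\delta^{-2}\beta(\omega)\eta''(\ell_\theta(x)/\delta).
$$
This density is supported in $U_0$, and $\|\mu\|_{L^2}^2\simeq\delta^{-3}$. By (3.2),
$$
|L_x(v)|=\delta^{-1}\|\eta'\|_{L^2}^2\int\beta(\omega)Q_x(\omega)\,d\omega\gtrsim\delta^{-1}.
$$
For small $\Delta_0$, Lemma 3.3 provides $\xi$ supported in $J$ such that
$$
\|v-u_\xi\|^2_{H^r(B(0,2))}\lesssim h^{d+3-2r}\delta^{-3}\le\delta^{d-2r}A^{-d}.
\tag{3.6}
$$
By (3.3) and (3.6), $|L_x(v-u_\xi)|\lesssim\delta^{-1}A^{-d/2}$. Thus $|f_x\cdot\xi|=|L_x(u_\xi)|\gtrsim\delta^{-1}$ if $A_0$ is large. On the other hand, (3.5) and (3.6) give $\xi^{\mathrm T}K\xi\lesssim\delta^{d-2r}A^{-d}$. This proves the second bound. ∎

### 3.3. Construction of the test matrix

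Fix $\chi_0\in C_c^\infty(N_0)$ with $\chi_0\geq0$ and $\chi_0(x_0)=1$. Let $W$ equal $1$ on $[1,2]$, a polynomial of degree less than $d$ on $[-2,-1]$, and $0$ elsewhere. We choose the polynomial so that $\int W(s)s^k\,ds=0$ for $0\le k<d$. Then the successive primitives $W_1,\dots,W_d$ of $W$, taken from $-\infty$, are supported in $[-2,2]$. Define
$$
T=\int w(x)f_xf_x^{\mathrm T}\,dx,\qquad
w=\begin{cases}\chi_0\,W(\Phi/\Delta)&\text{in the curved case},\\[2pt] \chi_0\,\Phi^{-1}\,\mathbf 1_{\{\Delta\le|\Phi|\le\Delta^{1/2}\}}&\text{in the flat case}.\end{cases}
$$

**Lemma 3.5.** *Let $\Delta$ be sufficiently small. In the curved case with $d\ge3$, we have $|T_{ij}|\lesssim\delta\Delta^{d/2}D_iD_j$. In the flat case, we have $|T_{ij}|\lesssim\delta D_iD_j$.*

*Proof.* We may assume $i,j\in J$, so that $\Delta\lesssim\varrho_i,\varrho_j$.

*Step 1: almost tangent neurons.* Let $x\in N_0$ and $|\ell_j(x)|\le\delta$. Assume $|\Phi(x)|\le2\Delta$ in the curved case and $|\Phi(x)|\le\Delta^{1/2}$ in the flat case. We claim that
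$$
\tau_j(x)^2\lesssim\varrho_j.
\tag{3.7}
$$
Project $x$ onto $H_j$, and then move within $H_j$ in the direction opposite to the projection of $\nabla\Phi(x)$. Let $c_1$ be a small constant.

In the curved case, move by the distance $c_1\tau_j(x)$. Taylor's formula shows that the resulting point of $H_j\cap B(x_0,2R)$ has $\Phi\le C\Delta-c_1\tau_j(x)^2/2$. Hence $\tau_j(x)^2\lesssim\varrho_j+\Delta$. In the flat case, moving by the distance $c_1$ gives $\tau_j\lesssim\varrho_j+\Delta^{1/2}$. Both bounds imply (3.7).

*Step 2: the curved case.* Choose a unit vector $e\perp\omega_i$ with $\omega_j\in\operatorname{span}\{\omega_i,e\}$. Write $x=t\omega_i+se+z$, where $z$ lies in the orthogonal complement, which has dimension $d-2$. Neither $\ell_i$ nor $\ell_j$ depends on $z$. Thus
$$
|T_{ij}|\lesssim\iint_{|\ell_i|,|\ell_j|\le\delta}|I(t,s)|\,ds\,dt,\qquad I(t,s)=\int W(\Phi/\Delta)\,g\,dz,\qquad g=\chi_0\tau_i^{2M}\tau_j^{2M}.
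$$
Put $m(t,s)=\min_z\Phi$ and $m_0(t)=\min_sm(t,s)$. By (3.4), $\tau_i(x)^2\lesssim\Phi(x)-m_0(t)$.

Each of $\tau_i^{2M},\tau_j^{2M}$ is a homogeneous polynomial of degree $2M$ in a smooth vector field. Hence the derivatives of $g$ of order at most $d$ are $O((\tau_i\tau_j)^{2M-d})$, and $2M-d=d+8$. By (3.7), at the points under consideration with $|\Phi|\le2\Delta$, these derivatives are bounded by a constant times
$$
E_t=(|m_0(t)|+\Delta)^{1/2}D_iD_j.
$$
We show that
$$
|I(t,s)|\lesssim E_t\,\Delta^{(d-2)/2}\left(1+|m(t,s)|/\Delta\right)^{-2}.
\tag{3.8}
$$

If $m>2\Delta$, then $I=0$. By (3.4), the set $\{z:\Phi\le2\Delta\}$ has measure $O((|m|+\Delta)^{(d-2)/2})$. This proves (3.8) for $-4\Delta\le m\le2\Delta$.

Let $m<-4\Delta$. On $\{|\Phi|\le2\Delta\}$ we have $|\nabla_z\Phi|^2\gtrsim\Phi-m\geq|m|/2$. Put $X=\nabla_z\Phi/|\nabla_z\Phi|^2$ and $X^*g=-\operatorname{div}_z(gX)$. Integrating by parts $d$ times gives
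$$
I=\Delta^d\int W_d(\Phi/\Delta)\,(X^*)^dg\,dz.
$$
On the support of the integrand, $|\nabla_z\Phi|\lesssim1$, and derivatives of $X$ of order $k$ are $O(|\nabla_z\Phi|^{-1-k})$. Therefore $|(X^*)^dg|\lesssim|m|^{-d}E_t$, and
$$
|I|\lesssim E_t\,\Delta^d|m|^{(d-2)/2-d}=E_t\,\Delta^{(d-2)/2}(\Delta/|m|)^{(d+2)/2}.
$$
This completes the proof of (3.8).

The function $s\mapsto m(t,s)$ is smooth and uniformly convex, so $(\partial_sm)^2\gtrsim m-m_0$. Changing variables on its two monotone branches, we obtain
$$
\int_{\mathbb R}\frac{ds}{(1+|m|/\Delta)^2}\lesssim\int_{m_0}^\infty\frac{dv}{(1+|v|/\Delta)^2\sqrt{v-m_0}}\lesssim\frac{\Delta}{(|m_0|+\Delta)^{1/2}}.
$$
For the last inequality, split the integral at $v-m_0=(|m_0|+\Delta)/2$. The denominator cancels the first factor in $E_t$. Since $t$ ranges over an interval of length $2\delta$, the asserted bound follows.

*Step 3: the flat case.* Now $\tau_i,\tau_j$ are constants, and we may assume $T_{ij}\neq0$. Then $\tau_i>0$, and (3.7) holds for both indices. Let $e$ be the unit vector along the projection of $\nabla\Phi$ onto $\omega_i^\perp$.

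On a line parallel to $e$, with arclength $s$, the function $\ell_i$ is constant and $\Phi=\tau_i(s-s_0)$. The integral of $w\,\eta(\ell_j/\delta)$ along this line is
$$
\frac1{\tau_i}\int_{\Delta\le\tau_i|s-s_0|\le\Delta^{1/2}}\frac{\chi_0\,\eta(\ell_j/\delta)}{s-s_0}\,ds.
$$
Each factor of the numerator is a superposition of exponentials $e^{\mathrm i\lambda s}$ with bounded total mass. For the second factor, this follows from Fourier inversion for $\eta$, whatever the slope of $\ell_j/\delta$. The product has the same property.

The integrals $\int_{s_1\le|s|\le s_2}e^{\mathrm i\lambda s}s^{-1}ds$ are bounded uniformly in $s_1,s_2,\lambda$. Hence the line integral is $O(1/\tau_i)$. The lines that meet $N_0\cap\{|\ell_i|\le\delta\}$ have transverse measure $O(\delta)$. Therefore
$$
|T_{ij}|\lesssim\delta\,\tau_i^{2M-1}\tau_j^{2M}\lesssim\delta D_iD_j.\qquad∎
$$

We can now prove the main result of this section.

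**Theorem 3.6.** *Let $K$ be the matrix of either form in (2.1), and assume (2.2) and (3.1). Let $P$ be any SPD matrix, and put $\kappa=\kappa(PK)$.*

*(i) If $d\ge3$ and $x_0$ is curved, then*
$$
\operatorname{fs}(P)\gtrsim\kappa^{-3}n^{3/2-1/d},\qquad\operatorname{nnz}(P)\gtrsim\kappa^{-6}n^{2-2/d}.
$$

*(ii) If $d\ge2$ and $x_0$ is flat, then*
$$
\operatorname{fs}(P)\gtrsim\kappa^{-3}n\log n,\qquad\operatorname{nnz}(P)\gtrsim\kappa^{-6}n(\log n)^2.
$$

*Proof.* Let $\mathcal S=\min\{\operatorname{fs}(P),\sqrt{n\operatorname{nnz}(P)}\}$. It suffices to prove the first bound in each part with $\mathcal S$ in place of $\operatorname{fs}(P)$. Since $\mathcal S\ge n$, we may assume that $n$ is large and $\kappa\le n^{1/4}$.

Scale $P$ so that $\kappa^{-1}K^{-1}\le P\le K^{-1}$. Lemma 3.2 gives $\|DPD\|\lesssim h^{2r-3}$. Take $A=C_2\kappa^{1/d}$ with a large constant $C_2$. Then $\Delta=C_1A^2h\le C_1C_2^2h^{1/2}$, so Lemmas 3.4 and 3.5 apply for large $n$.

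Let $\mathcal W=\Delta$ in case (i) and $\mathcal W=\log(1/\Delta)$ in case (ii). The weight $w$ vanishes where $|\Phi|<\Delta$ and is nonnegative where $\Phi\ge\Delta$. By the coarea formula,
$$
\int_{\{\Phi\ge\Delta\}}w\,dx\gtrsim\mathcal W,\qquad\int_{\{\Phi\le-\Delta\}}|w|\,dx\lesssim\mathcal W.
$$
If $C_2$ is large enough, Lemma 3.4 yields
$$
\operatorname{tr}(PT)=\int w(x)\,f_x^{\mathrm T}Pf_x\,dx\ge(c\kappa^{-1}A^d-C)\,\delta^{2r-2-d}\,\mathcal W\ge\delta^{2r-2-d}\,\mathcal W.
$$

We now apply Lemmas 3.1 and 3.5. In case (i),
$$
\mathcal S\gtrsim\frac{\delta^{2r-2-d}\Delta}{\delta\Delta^{d/2}h^{2r-3}}\simeq A^{2r-1-2d}h^{-(3d-2)/2}\gtrsim\kappa^{-3}n^{3/2-1/d}.
$$
In case (ii),
$$
\mathcal S\gtrsim\frac{\delta^{2r-2-d}\log(1/\Delta)}{\delta h^{2r-3}}\gtrsim A^{2r-3-d}\,n\log n\gtrsim\kappa^{-3}n\log n.\qquad∎
$$

*Remark 3.7.* In the setting of part (i), suppose that $\kappa=O(1)$. The theorem has the following consequences.

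- In any uniformly stable basis of the neuron space, a basis function involves at least $cn^{1/2-1/d}$ neurons on average.
- For $P=B^{\mathrm T}K_\phi^{-1}B$ as in Proposition 2.1, we have $k(1+\log_2m)\operatorname{nnz}(B)\gtrsim n^{3/2-1/d}$. Thus a sparse change of basis followed by a tridiagonal solve, as in [15], cannot have nearly linear size.
- If $P$ is a product of $k$ matrices with at most $s$ nonzero entries per row, then $\operatorname{nnz}(P)\le ns^k$, and hence $s^k\gtrsim n^{1-2/d}$.

## 4. Lower bound for high-contrast coefficients

In this section we show that uniformity in $\alpha$ requires dense preconditioners for every $d\ge2$. We assume (2.2) and that all $H_j$ meet $\Omega$. Neither (3.1) nor any regularity of the boundary is needed. Constants depend only on $\Omega$ and $\gamma$.

A large coefficient on a small ball forces networks of low energy to have nearly zero gradient there. We place the balls so that these constraints define a large subspace with no sparse nonzero vectors. The argument follows the pattern of the Gilbert–Varshamov bound for random linear codes. Subspaces of this kind were used in [10] to obstruct preconditioning in sparse regression.

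**Lemma 4.1.** *For each $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. If $\xi$ has exactly $s\geq1$ nonzero entries, all belonging to neurons of depth at least $\rho$, then*
$$
|\{x\in\Omega:\nabla u_\xi(x)\ne0\}|\ge c_\rho(s/n)^{1/d}|\Omega|.
$$

*Proof.* Let $S$ be the support of $\xi$. For $j\in S$, choose a ball of radius $\rho$ in $\Omega$ centered on $H_j$. Let $\Sigma_j\subset H_j$ be the concentric disk of radius $\rho/2$.

For $i\ne j$ and $\varepsilon>0$, the set $\{y\in\Sigma_j:|\ell_i(y)|\le2\varepsilon\}$ has $(d-1)$-dimensional measure $O(\varepsilon/q_{ij})$. This is trivial if $q_{ij}\le C\varepsilon$. Otherwise, by (2.4), the set is either empty or contained in a strip of width $4\varepsilon/\vartheta_{ij}\lesssim\varepsilon/q_{ij}$. By (2.3) and $d\ge2$,
$$
\sum_{i\in S\setminus\{j\}}q_{ij}^{-1}\lesssim h^{-1}\sum_{l=1}^sl^{-1/d}\lesssim h^{-1}s^{1-1/d}.
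$$
Take $\varepsilon=c'hs^{1/d-1}$, where $c'\le\rho/2$ is small depending on $\rho$. Then at least half of $\Sigma_j$ has distance greater than $2\varepsilon$ from every $H_i$ with $i\in S\setminus\{j\}$. Call this part $\Sigma_j'$.

The sets $\{y+t\omega_j:y\in\Sigma_j',\ |t|<\varepsilon\}$, $j\in S$, are disjoint subsets of $\Omega$. On each segment $\{y+t\omega_j:|t|<\varepsilon\}$, the gradient of $u_\xi$ is constant on either half and jumps by $\xi_j\omega_j\neq0$ at $t=0$. It is therefore nonzero on at least one half. The measure in question is thus at least a constant times $s\varepsilon\rho^{d-1}=c'\rho^{d-1}(s/n)^{1/d}$. ∎

**Lemma 4.2.** *There is $c_*>0$ such that, for large $n$, one can find a set $\mathcal X\subset\Omega\setminus\bigcup_jH_j$ of at most $n/(2d)$ points with the following property. Every nonzero vector in*
$$
\mathcal N=\{\xi\in\mathbb R^n:\nabla u_\xi(x)=0\text{ for all }x\in\mathcal X\}
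$$
*has more than $c_*n$ nonzero entries. Moreover, $\dim\mathcal N\ge n/2$.*

*Proof.* We first eliminate the neurons of small depth. Since $\Omega$ is connected, the parameters of the hyperplanes that meet it form the set
$$
\Theta_\Omega=\Big\{(\omega,b):-\max_{x\in\overline\Omega}\omega\cdot x<b<-\min_{x\in\overline\Omega}\omega\cdot x\Big\}.
$$
Its boundary consists of two continuous graphs and has measure zero. The depth is continuous and is positive exactly on $\Theta_\Omega$. Hence the compact sets $\overline{\Theta_\Omega}\cap\{\varrho\le\rho\}$ have measure tending to zero with $\rho$.

The balls of radius $\gamma h/2$ about the $\theta_j$ are disjoint, and each has measure at least $c/n$. We can therefore fix $\rho$ so that, for large $n$, at most $n/(8d)$ neurons have depth less than $\rho$. For each of them, put into $\mathcal X$ two points separated by $H_j$ and by no other hyperplane. This forces $\xi_j=0$ on $\mathcal N$ and uses at most $n/(4d)$ points.

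Next, add $m=\lfloor n/(4d)\rfloor$ independent uniform points $x_1,\dots,x_m\in\Omega$. Almost surely they avoid the hyperplanes. Fix a set $S$ of $s\geq1$ neurons of depth at least $\rho$, and put $p_s=c_\rho(s/n)^{1/d}$. Let $V_k\subset\mathbb R^S$ be the subspace defined by the constraints at $x_1,\dots,x_k$.

Call step $k$ successful if $\dim V_k<\dim V_{k-1}$, or if $V_{k-1}$ contains no vector with support exactly $S$. By Lemma 4.1, each step is successful with conditional probability at least $p_s$. If $V_m$ contains a vector with support $S$, then fewer than $s$ steps were successful. By comparison with a binomial variable and Chernoff's inequality, this event has probability at most $e^{-mp_s/8}$, provided that $mp_s\ge2s$.

Since $d\ge2$, the ratio $t^{1/d}/(t\log(e/t))$ tends to infinity as $t\to0$. We can thus choose $c_*$ so that $mp_s\ge16s\log(en/s)$ for $1\le s\le c_*n$. The probability that $\mathcal N$ contains a nonzero vector with at most $c_*n$ nonzero entries is then at most
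$$
\sum_{1\le s\le c_*n}(en/s)^se^{-mp_s/8}\le ne^{-mp_1/16}.
$$
This is less than $1$ for large $n$, because $mp_1\simeq n^{1-1/d}$. Finally, $\mathcal N$ is defined by at most $n/2$ scalar equations. ∎

**Theorem 4.3.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain, and let $\gamma>0$. There are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, all $H_j$ meet $\Omega$, and (2.2) holds. Then there is a union $Z\subset\Omega$ of at most $n/(2d)$ balls such that, for each $\kappa_0\ge1$ and all sufficiently large $\Lambda$, the stiffness matrix $K$ with coefficient $\alpha=1+\Lambda\mathbf 1_Z$ satisfies*
$$
P\text{ SPD},\quad\kappa(PK)\le\kappa_0\quad\Longrightarrow\quad\operatorname{fs}(P)\ge cn^2\ \text{ and }\ \operatorname{nnz}(P)\ge cn^2.
$$
*The threshold for $\Lambda$ may depend on the neurons and on $\kappa_0$.*

*Proof.* Let $Z$ consist of balls about the points of $\mathcal X$, small enough to lie in $\Omega$ and to meet no $H_j$. The stiffness matrix is $K_\Lambda=K_0+\Lambda G$, where $\xi^{\mathrm T}G\xi=\int_Z|\nabla u_\xi|^2dx$ and $\ker G=\mathcal N$. By simultaneous diagonalization of $K_0$ and $G$, the matrices $K_\Lambda^{-1}$ converge as $\Lambda\to\infty$ to a positive semidefinite matrix $Y$ with range $\mathcal N$.

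Suppose that, along a sequence $\Lambda\to\infty$, there are matrices $F_\Lambda$ with
$$
\operatorname{nnz}(F_\Lambda)\le c_*n^2/2,\qquad\kappa_0^{-1}K_\Lambda^{-1}\le F_\Lambda^{\mathrm T}F_\Lambda\le K_\Lambda^{-1}.
$$
After deleting or adding zero rows, they all have $n^2$ rows. They are bounded because $K_\Lambda^{-1}\le K_0^{-1}$. A subsequence therefore converges to a matrix $F$ with $\operatorname{nnz}(F)\le c_*n^2/2$ and $\kappa_0^{-1}Y\le F^{\mathrm T}F\le Y$.

The row space of $F$ is then $\mathcal N$. By Lemma 4.2, $F$ has at least $n/2$ nonzero rows, each with more than $c_*n$ nonzero entries. This is a contradiction.

The same argument applies to the normalized preconditioners themselves. Any limit lies between $\kappa_0^{-1}Y$ and $Y$, so it also has row space $\mathcal N$. Both bounds hold with $c=c_*/2$. ∎

The order $n^2$ is sharp, since $P=K^{-1}$ and its Cholesky factor have at most $n^2$ entries.

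## 5. Conclusion

The sparsity of the preconditioner in [15] does not extend to higher dimensions. For quasi-uniform neurons, a bounded condition number requires factor size at least of order $n^{3/2-1/d}$ on smooth domains with $d\ge3$, and at least of order $n\log n$ on polytopes with $d\ge2$. Uniformity over all diffusion coefficients requires order $n^2$ in the worst case, already in the plane.

### 5.1. Limitations and future directions

Our bounds count nonzero entries rather than arithmetic operations. They do not exclude products of logarithmically many sparse matrices, as in the fast Fourier transform. The bound for polytopes is also compatible with a multilevel frame applied recursively in linear time. Regularized or truncated versions of the linear system are not covered.

We do not know whether the exponents in Theorem 3.6 are sharp. For planar problems with a fixed coefficient, we obtain only a logarithmic factor, and only when the boundary has a flat piece. Theorem 4.3 is sharp in $n$, but its proof gives no estimate of the required contrast.

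## Appendix A. Proofs of the auxiliary estimates

### A.1. Proof of Lemma 3.2

For $0<\rho\le1$, put $N(\rho)=\sum_{\varrho_j\ge\rho}\xi_j^2$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ where $\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\ge\rho/2$ and vanishes where this distance is less than $\rho/4$. We may take its derivatives of order $k$ to be $O(\rho^{-k})$.

Let $\varepsilon=c_0h\rho^2$, where $c_0\le1/8$ will be chosen small. The constants below do not depend on $c_0$. Define
$$
G_{ij}=\int\chi\,\eta(\ell_i/\varepsilon)\,\eta(\ell_j/\varepsilon)\,dx.
$$
Apply (3.2) and (3.3) at the scale $\varepsilon$ with $Q(\zeta)=|\zeta|^{2M+2}$, and integrate against $\chi$. This gives
$$
\xi^{\mathrm T}G\xi\lesssim\varepsilon^{2r-2}\,\xi^{\mathrm T}K\xi.
\tag{A.1}
$$
We have $G_{jj}\ge0$ for all $j$, and $G_{jj}\gtrsim\varepsilon\rho^{d-1}$ if $\varrho_j\ge\rho$. Also, $G_{ij}=0$ unless $\varrho_i,\varrho_j\ge\rho/8$.

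Suppose that $i\ne j$ and $G_{ij}\ne0$. For small $c_0$, (2.2) and (2.4) imply $\vartheta_{ij}\gtrsim q_{ij}$. Choose a unit vector $e\perp\omega_i$ with $e\cdot\omega_j=\vartheta_{ij}$. The factor $\eta(\ell_i/\varepsilon)$ is constant in the direction $e$. Integrating by parts $d+1$ times in that direction, and using $\eta=\eta_0^{(2M)}$, we get
$$
|G_{ij}|\lesssim\varepsilon\left(\frac{\varepsilon}{\rho q_{ij}}\right)^{d+1}.
$$
By (2.2) and (2.3), it follows that $\sum_{i\ne j}|G_{ij}|\lesssim\varepsilon(c_0\rho)^{d+1}$.

Insert these estimates into (A.1) and divide by $\varepsilon\rho^{d-1}$. We obtain
$$
N(\rho)\le Cc_0^{-3}\rho^{-d-5}h^{2r-3}\,\xi^{\mathrm T}K\xi+Cc_0N(\rho/8).
$$
Multiply by $\rho^{d+6}$ and sum over $\rho=8^{-k}$, $k\ge0$. The finite quantity $\mathcal Z=\sum_k8^{-k(d+6)}N(8^{-k})$ satisfies
$$
\mathcal Z\le Cc_0^{-3}h^{2r-3}\,\xi^{\mathrm T}K\xi+Cc_08^{d+6}\mathcal Z.
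$$
For small $c_0$, the last term can be absorbed into the left side. Since $|D\xi|^2\le8^{d+6}\mathcal Z$, the lemma follows. ∎

### A.2. Proof of Lemma 3.3

Rotate the coordinates so that $\omega^*=e_d$. The hyperplane $H_{\theta^*}$ enters $\Omega$. After shrinking $U$, we may therefore assume that $U$ is bounded and that $\omega_d\ge1/2$ and $\varrho\ge c$ on $U$. Let $U_0\subset U$ be any compact neighborhood of $\theta^*$.

In the chart $p=(\omega_1,\dots,\omega_{d-1},b)/\omega_d\in\mathbb R^d$, we have
$$
\psi_\theta(y)=\omega_d\,\sigma(y_d+p\cdot\tilde y),\qquad\tilde y=(y',1).
$$
Thus $v(y)=\int\tilde\mu(p)\sigma(y_d+p\cdot\tilde y)\,dp$, with $\|\tilde\mu\|_{L^2}\lesssim\|\mu\|_{L^2}$. Let $p_j$ denote the images of the $\theta_j\in U$.

We discretize $\tilde\mu$ by a norming set argument as in [9]. Tile $\mathbb R^d$ by cubes of side $C_3h$. For small $h$, each cube $\Gamma$ that meets $\operatorname{supp}\tilde\mu$ lies in the image of $U$. If $C_3$ is a large constant, then (3.1) and Markov's inequality give
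$$
\sup_\Gamma|\pi|\le2\max_{p_j\in\Gamma}|\pi(p_j)|
$$
for all polynomials $\pi$ of degree at most $d+3$.

By the Hahn–Banach theorem, there is a combination of point masses at the $p_j\in\Gamma$ that agrees with $\tilde\mu\mathbf 1_\Gamma\,dp$ on these polynomials and has total variation at most $2\int_\Gamma|\tilde\mu|$. Let $\nu_\Gamma$ be $\tilde\mu\mathbf 1_\Gamma\,dp$ minus this combination. Its total variation satisfies $\|\nu_\Gamma\|\lesssim h^{d/2}\|\tilde\mu\|_{L^2(\Gamma)}$. The point masses define a vector $\xi$, supported on neurons in $U$, such that
$$
(v-u_\xi)(y)=\int\sigma(y_d+p\cdot\tilde y)\,d\nu(p),\qquad\nu=\sum_\Gamma\nu_\Gamma.
$$

For $k\in\{1,3\}$, we have
$$
\left|\iint|p-p'|^k\,d\nu_\Gamma(p)\,d\nu_{\Gamma'}(p')\right|\lesssim h^k\left(1+\frac{\operatorname{dist}(\Gamma,\Gamma')}h\right)^{-d-1}\|\nu_\Gamma\|\,\|\nu_{\Gamma'}\|.
$$
This is immediate for equal or adjacent cubes. For the other pairs, subtract the Taylor polynomial in $p$ of degree $d+k$. Summing over all pairs by Schur's test gives
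$$
\left|\iint|p-p'|^k\,d\nu\,d\nu\right|\lesssim h^{d+k}\|\mu\|_{L^2}^2.
\tag{A.2}
$$
For $k=1$, the same estimate holds for the measures $p_l\,d\nu(p)$, whose pieces annihilate polynomials of degree at most $d+2$.

Since $\nu$ has compact support and annihilates affine functions, integration by parts gives, for every $\zeta\in\mathbb R^d$,
$$
\begin{aligned}
\int_{\mathbb R}\left|\int\sigma(t+p\cdot\zeta)\,d\nu\right|^2dt&=\frac1{12}\iint|(p-p')\cdot\zeta|^3\,d\nu\,d\nu,\\
\int_{\mathbb R}\left|\int\sigma'(t+p\cdot\zeta)\,d\nu\right|^2dt&=-\frac12\iint|(p-p')\cdot\zeta|\,d\nu\,d\nu.
\end{aligned}
$$
Both expressions are nonnegative and homogeneous in $\zeta$. Their integrals over $\{\zeta=(y',1):|y'|\le2\}$ are therefore bounded by constant multiples of their integrals over $\mathbb S^{d-1}$. The latter are constant multiples of the left side of (A.2), with $k=3$ and $k=1$, respectively.

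The first identity thus yields
$$
\|v-u_\xi\|^2_{L^2(B(0,2))}\lesssim h^{d+3}\|\mu\|_{L^2}^2.
$$
The second, applied to $\nu$ and to $p_l\,d\nu$ for $l<d$, yields
$$
\|\nabla(v-u_\xi)\|^2_{L^2(B(0,2))}\lesssim h^{d+1}\|\mu\|_{L^2}^2.\qquad∎
$$
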